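# Asymptotic normality in joint models for grid point and response processes without Gaussian scores or a finite basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gervini and Baur (2020) proved asymptotic normality in a joint model for observation points and responses. They assumed Gaussian scores and errors, and functional parameters in a fixed finite-dimensional space. We remove both assumptions, using new estimators. We keep known finite numbers of components with separated variances. We assume Hölder smoothness $s>\max(1,d/2)$ on $[0,1]^d$, a tail bound on the intensity scores, and more than four moments for the response scores and errors.

For sub-Gaussian intensity scores, $n$ subjects and baseline sampling rate $r$, the results are as follows. If the intensity components do not span the constants, normal approximation with an estimable covariance holds for every $r\ge1$, with estimation error $n^{-1/2}\exp\{O((\log n)^{3/4})\}$. Root-$n$ normality with the complete-data covariance is then attained once $\log r\ge C(\log n)^{3/8}$. Without the condition on the span, it is attained once $\log r\ge C(\log n)^{1/2}$. Minimax lower bounds show that none of the three exponents can be reduced.

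*Key words:* Cox process; Karhunen–Loève decomposition; latent-variable model; minimax rate; nearly unbiased estimation.

## 1 Introduction

In a longitudinal study each subject has a curve that is seen with noise at finitely many points, and the location of those points may depend on the curve. Gervini and Baur (2020) describe this dependence with two finite Karhunen–Loève expansions, one for the log-intensity of the points and one for the curve. The main parameter is the cross-covariance $\Sigma_{uv}$ of the two score vectors $u$ and $v$.

Their main theorem (Theorem 5 of their Supplementary Material) gives root-$n$ asymptotic normality of the penalized maximum likelihood estimator. It requires Gaussian scores and errors, and means and components that lie in the span of a fixed basis.

This paper proves asymptotic normality when the distributions and the functions are both nonparametric, under assumptions A1–A3 below. Let $u$ have tails of order at most $\exp(-c|u|^\alpha)$, with $1<\alpha\le2$. Put $\beta=(\alpha+1)/(2\alpha)$, and let $r\ge1$ be the baseline sampling rate. Theorem 8 has three conclusions.

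1. If the intensity components do not span the constants (A4), Wald inference is valid for every $r$, with estimation error at most $n^{-1/2}\exp\{C(\log n)^\beta\}$.
2. Under A4, if $\log r\ge C(\log n)^{\beta/\alpha}$, there is a root-$n$ normal estimator that is asymptotically equivalent to the one computed from the latent curves themselves.
3. Without A4, the second conclusion holds if $\log r\ge C(\log n)^{1/\alpha}$.

Theorem 9 shows that all three orders are minimax optimal, apart from the constants $C$. In particular, the slower rate at bounded $r$ cannot be avoided once joint normality is dropped. Our estimators are designed for the proofs rather than for computation, and they use the constants in the assumptions.

The closest later work is Xu et al. (2024), who treat the functions nonparametrically but base their estimators on Gaussian latent processes. Sang et al. (2022) use a regression model for the intensity. Shirota (2026) allows a nonparametric latent law, with exogenous observation times and binary responses.

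Several of our tools have known antecedents. Moment functions that eliminate a latent effect exactly or approximately are studied by Bonhomme (2012), Dhaene and Weidner (2023) and Beyhum et al. (2026). Polynomial methods for functionals of mixtures and their lower bounds appear in Wu and Yang (2019) and Polyanskiy and Wu (2019). We also use the integration by parts behind score matching (Hyvärinen, 2005), Taylor expansions evaluated at independent estimates (Koltchinskii and Li, 2023), inverse intensity weighting (Lin et al., 2004), and orthogonalization with sample splitting (Chernozhukov et al., 2018). The new step is to build single-subject statistics that are almost unbiased for the scores and insensitive, to first order, to errors in the functional parameters.

## 2 Estimation

### 2.1 The model

Let $\mathcal S=[0,1]^d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal S)$, and $|\cdot|$ for Euclidean norms. The $n$ subjects are independent, each with latent processes
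$$\log\Lambda=\mu+u^T\phi,\qquad G=\nu+v^T\psi .$$
The vectors $\phi$ and $\psi$ each have orthonormal entries, and known lengths $p=p_1$ and $p_2$. The scores have mean zero, covariances $\operatorname{diag}(\sigma_u^2)$ and $\operatorname{diag}(\sigma_v^2)$, and cross-covariance $\Sigma_{uv}$.

Given $(u,v)$, the observation points form a Poisson process with intensity $r\Lambda$, where $r=r_n\ge1$ is known. The sampling scheme of Gervini and Baur is $r=1$. At each point $x$ we observe $y_x=G(x)+\eta_x$. The errors are i.i.d., independent of the scores and points, with mean zero and variance $\sigma_\eta^2$.

Fix $M$, $s>\max(1,d/2)$, $\alpha\in(1,2]$ and $\kappa>4$. The assumptions are:

- **A1** The functions $\mu,\nu,\phi_k,\psi_l$ have Hölder norm of order $s$ at most $M$.
- **A2** $E\exp(|u|^\alpha/M)\le2$, $E|v|^\kappa\le M$ and $E|\eta|^\kappa\le M$.
- **A3** $\sigma_{uk}^2-\sigma_{u,k+1}^2\ge1/M$ for $k\le p_1$, where $\sigma_{u,p_1+1}^2=0$, and likewise for $v$.
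- **A4** The $L^2$ distance from the constant function $1$ to the span of $\phi$ is at least $1/M$.

Let $\mathcal P$ be the class of models satisfying A1–A3, and $\mathcal P_0$ the subclass satisfying A4. The dependence between $u$ and $v$ is unrestricted.

Fix a vector $\gamma$ of bounded functions and put $\mathbf c_0=\int\gamma\mu$, $\mathbf C=\int\gamma\phi^T$, $\mathbf d_0=\int\gamma\nu$ and $\mathbf D=\int\gamma\psi^T$. The target is
$$\theta=(\operatorname{vec}\Sigma_{uv},\mathbf c_0,\operatorname{vec}\mathbf C,\mathbf d_0,\operatorname{vec}\mathbf D,\sigma_u^2,\sigma_v^2,\sigma_\eta^2).$$
If $\gamma$ is orthonormal and spans the functional parameters, this is the parameter of Gervini and Baur. Since signs of components are not identifiable, estimated components are always taken to have nonnegative inner products with the true ones.

If the latent processes were observed and $\sigma^2_\eta$ were known, $\theta$ could be estimated by sample means and principal components. Let $\iota(u,v)$ be the influence function of that estimator, and $V_*=\operatorname{cov}\iota$. Up to centering, its entries for $\sigma_{uk}^2$, $\sigma_{vl}^2$ and $\Sigma_{uv,kl}$ are $u_k^2$, $v_l^2$ and
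$$u_kv_l+\sum_{j\ne k}\frac{\Sigma_{uv,jl}\,u_ju_k}{\sigma_{uk}^2-\sigma_{uj}^2}+\sum_{j\ne l}\frac{\Sigma_{uv,kj}\,v_jv_l}{\sigma_{vl}^2-\sigma_{vj}^2}.$$
These quadratic forms are linearly independent, so their block of $V_*$ is positive definite whenever $(u,v)$ has a density.

Below, $C$ and $c$ are positive constants depending only on $d,s,\alpha,\kappa,M,p_1,p_2$ and $\gamma$. They may change from line to line.

### 2.2 Blocks and basic statistics

Fix reference functions $(\tilde\mu,\tilde\phi)$ from a model in $\mathcal P$. Let $w^\perp$ be the residual of $w$ after projection on the span of $\tilde\phi$, and write
$$\log\Lambda=\tilde\mu+\tilde u^T\tilde\phi+\epsilon,\qquad \epsilon=(\log\Lambda-\tilde\mu)^\perp .$$
Let $L$ be large, and put $\delta=e^{-L}$, $\xi=\delta+\|\epsilon\|^2$ and $\mathcal A_R=\{\|\log\Lambda\|_\infty\le R\}$. By A1 and A2 there is a constant $a\ge1$ with
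$$P(\|\log\Lambda\|_\infty>at^{1/\alpha})\le e^{-2t},\qquad t\ge1. \tag{1}$$

We use two schemes.

| Scheme | Condition on $\tilde\phi$ | Radius $R$ | Block rate $\rho$ | Cost $K$ |
|---|---|---|---|---|
| sparse | A4 | $aL^{1/\alpha}$ | $1$ | $\exp(CL^\beta)$ |
| dense | none | any $R\ge L^{\beta/\alpha}$ | $e^{C_1R}$ | $e^{CR}$ |

The constant $C_1\ge2$ is fixed in Lemma 3. The constant in $K$ may change, so $K$ absorbs fixed powers of $K$, $\rho$ and $e^R$.

A *block* is a marked process with intensity $\rho\Lambda$, obtained by thinning a subject's data. We assign its $m$ points at random to fifteen *parts* $X_1,\dots,X_{15}$. Given $(u,v)$, the parts are independent Poisson processes with intensity $\lambda_{\tilde u}e^\epsilon$, where
$$\lambda_u=b\exp(u^T\tilde\phi),\qquad b=\rho e^{\tilde\mu}/15.$$
We write $E_{uv}$ for expectation given $(u,v)$, and $E_\lambda$ for expectation under the Poisson intensity $\lambda$.

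For any fixed $z_0\ge1$, each scheme will provide the following statistics.

- **P1** For $h(u)=e^{u^Tz}$ with $|z|\le z_0$, and for $h(u)=u_i$, there is a function $g_h$ of a point set with $|g_h|\le K$ and $E_{\lambda_u}g_h=h(u)+O(K\delta)$ for all $|u|\le R+M$. We write $g_z$ in the first case, and $g_{\rm id}$ for the vector formed in the second.
- **P2** There is a statistic $Z[w]$ of two parts, linear in the bounded function $w$, with $E_{uv}Z[w]=\langle w,\epsilon\rangle+O(K\|w\|_\infty\xi)$ on $\mathcal A_R$. It always satisfies $|Z[w]|\le K(1+m)^C\{\|w\|+\sum_x\bar w(x)\}$, where $\|\bar w\|\le C\|w\|$ and $\|\bar w\|_\infty\le C\|w\|_\infty$.

Two general bounds will be used often. Let $|g|\le K$ and $D_xg(X)=g(X\cup\{x\})-g(X)$. Differentiate the series for $E_\lambda g$ along the segment from $\lambda$ to $\lambda'$. The first derivative is $\int E(D_xg)(\lambda'-\lambda)$, and the second is bounded by $4K(\int|\lambda'-\lambda|)^2$. On $\mathcal A_R$ we have $|\tilde u|\le R+M$ and $\|\epsilon\|_\infty\le CR$, so
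$$E_{uv}g(X_1)-E_{\lambda_{\tilde u}}g=\int E_{\lambda_{\tilde u}}(D_xg)\,\lambda_{\tilde u}(x)\epsilon(x)\,dx+O(K\|\epsilon\|^2)=O(K\|\epsilon\|). \tag{2}$$

Next let $\mathcal M=(1+m)^C(1+|v|+\sum_x|\eta_x|)$. Given the scores, $m$ and the errors, the points are i.i.d. with density at most $Ce^{C|u|}$. Thus A2 and Hölder's inequality give, for fixed $\kappa'<\kappa$,
$$E\mathcal M^{\kappa'}\le K,\qquad E\Big[\Big\{\mathcal M^2\sum_x|w(x)|\Big\}^2\Big]\le K\|w\|^2. \tag{3}$$

### 2.3 The sparse scheme

For a tuple or point set $\mathbf x$, let $T(\mathbf x)=\sum_j\tilde\phi(x_j)$. Let $\pi_j$ be the image under $T$ of Lebesgue measure on $\mathcal S^j$. Let the constant $D\ge1$ bound both $\sup|\tilde\phi|$ and $\sqrt d$ times the Lipschitz constant of $\tilde\phi$. There are constants $k_0\ge p$ and $c$, and a point $t_1$, such that
$$\pi_{k_0}\ge c\,\mathrm{Leb}\quad\text{on the ball }B(t_1,(2p+1)D). \tag{4}$$

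Indeed, the partial derivatives $\partial_i\tilde\phi(x)$ span $\mathbb R^p$, since otherwise a nonzero combination of the $\tilde\phi_k$ would be constant. Hence $T$ is a submersion at some interior point of $\mathcal S^p$. A change of variables gives $\pi_p\ge c\,\mathrm{Leb}$ on a ball of radius $c$. The inverse function theorem gives the same $c$ on a $C^1$ neighborhood of $\tilde\phi$. The admissible $\tilde\phi$ form a compact subset of $C^1$, because $s>1$, so $c$ is uniform. A fixed convolution power of $\pi_p$ then satisfies (4).

We use three classical facts. If a univariate polynomial $Q$ has degree at most $k$ and $|Q|\le1$ on $[0,1]$, then $|Q'|\le2k^2$ there (Markov). Also, $|Q(1+y)|\le e^{2k\sqrt y}$ for $y\ge0$ (Chebyshev). Finally, for $A\subset\mathbb R^p$, a point of $N\operatorname{conv}A$ is a sum of $N$ points of $\operatorname{conv}A$, at most $p$ of which are outside $A$ (Shapley–Folkman; see Starr, 1969).

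**Lemma 1.** *P1 holds in the sparse scheme.*

*Proof.* Put $W=\lceil L^{1-1/\alpha}\rceil$ and $k=\lceil C_2L\rceil$. Under the intensity $b$, let $\varpi_0$ be the law of $T$ given at most $W$ points, and $\varpi_1$ its law given exactly $W$ points. Define
$$\mathcal H_1=\operatorname{conv}\tilde\phi(\mathcal S),\qquad \mathcal H_0=\operatorname{conv}(\tilde\phi(\mathcal S)\cup\{0\}),$$
$$\mathcal C_i=t_1+(W-k_0)\mathcal H_i,\qquad \mathcal C_i^+=W\mathcal H_i+B(0,z_0).$$

Let $t\in\mathcal C_i$. By Shapley–Folkman, $t-t_1$ is within $2pD$ of $T(\mathbf x)$ for a tuple of some length $j$. Here $j=W-k_0$ if $i=1$, and $j\le W-k_0$ if $i=0$. Moving each point within a cube of side $1/W$ changes $T$ by at most $D$. So $\pi_j$ gives mass at least $W^{-dW}$ to $B(t-t_1,(2p+1)D)$. Convolving with (4), and using that $b$ is bounded above and below, we get
$$\varpi_i\ge e^{-CW\log W}\,\mathrm{Leb}\quad\text{on }\mathcal C_i. \tag{5}$$

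Let $Q$ be a polynomial on $\mathbb R^p$ of degree at most $k$. Apply Markov's inequality on segments starting at a maximizer of $|Q|$ in $\mathcal C_i$. It shows that $|Q|$ is at least half its maximum on a fraction $(4k^2)^{-p}$ of the volume of $\mathcal C_i$.

By (4), $\mathcal C_i$ contains a ball of radius $cW$. Every point of $\mathcal C_i^+$ is within distance $2k_0D+z_0$ of $\mathcal C_i$. So $\mathcal C_i^+$ lies in the dilation of $\mathcal C_i$ by the factor $1+C/W$ about the center of that ball. Chebyshev's bound along rays and (5) now give
$$\sup_{\mathcal C_i^+}|Q|\le\exp\{C(k/\sqrt W+\log k+W\log W)\}\,\|Q\|_{L^2(\varpi_i)}\le K\|Q\|_{L^2(\varpi_i)} .$$

The reproducing kernel $\mathsf k_i$ of these polynomials in $L^2(\varpi_i)$ is therefore bounded by $K$ on $\mathcal C_i^+\times\mathcal C_i^+$. Set $f_{i,z}(t')=\int\mathsf k_i(t+z,t')\,\varpi_i(dt)$. Then
$$\int f_{i,z}Q\,d\varpi_i=\int Q(t+z)\,\varpi_i(dt). \tag{6}$$
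If $X$ has at most $W$ points, let $g_z(X)=f_{0,z}(T(X))$. Otherwise let $g_z(X)$ be the average of $f_{1,z}\circ T$ over the subsets of size $W$.

Under $\lambda_u$, the conditional mean of $g_z$ in case $i$ is
$$\int f_{i,z}(t)e^{u^Tt}\varpi_i(dt)\Big/\int e^{u^Tt}\varpi_i(dt).$$
Choose $C_2\ge2$ so that $|u^Tt|\le k/10$ on $\mathcal C_i^+$. There, the Taylor polynomials of $e^{u^Tt}$ of degrees $k-1$ and $k$ have error at most $e^{k/10}(e/10)^k\le e^{-k}$. The denominator is at least $e^{-k/10}$. By (6), the ratio is $e^{u^Tz}+O(K\delta)$.

Finally take $g_{\rm id}=\nabla_zg_z|_{z=0}$. It is bounded by $K$ by Markov's inequality. Differentiating (6) and repeating the last step shows that its mean is $u+O(K\delta)$. ∎

**Lemma 2.** *P2 holds in the sparse scheme.*

*Proof.* We construct a function $f^w$, linear in $w$, on the disjoint union of $\mathcal S^{p+1}$, $\mathcal S^{k_0}$ and $\mathcal S^{k_0+1}$. For all bounded $F$ and $\chi$ it will satisfy
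$$\int f^w\,F(T)=0,\qquad \int f^w(\mathbf x)\sum_j\chi(x_j)\,d\mathbf x=\langle w^\perp,\chi\rangle. \tag{7}$$

By (4), both $\pi_{k_0}$ and $\pi_{k_0+1}$ dominate $c\,\mathrm{Leb}$ on $B(t_1,1)$. So there are bounded probability densities $f_-$ on $\mathcal S^{k_0}$ and $f_+$ on $\mathcal S^{k_0+1}$ whose images under $T$ are both uniform on that ball. Let $w_*$ be the sum of the one-point marginals of $f_+$ minus the same sum for $f_-$. Then $\int w_*=1$ and $\int w_*\tilde\phi=0$.

Thus $w_0=w^\perp-(\int w^\perp)w_*$ is orthogonal to $1$ and $\tilde\phi$. By A4 there are also uniformly bounded $w_1,\dots,w_p$ in the span of $(1,\tilde\phi)$ with $\int w_l=0$ and $\int w_l\tilde\phi_k=1\{k=l\}$.

Let $A_i$ average a function over its first $i$ coordinates. For $0\le l\le p$, let $\mathbf V_l$ be the vector field with $i$th entry $-\int_0^{x_i}(A_{i-1}w_l-A_iw_l)\,dx_i$. This entry vanishes at $x_i=0,1$. Integration by parts gives $\int w_lF=\int\mathbf V_l\cdot\nabla F$ for $F\in C^1(\mathcal S)$. The map $w_l\mapsto\mathbf V_l$ is bounded in both $L^2$ and $L^\infty$.

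Define the columns $\mathbf a_l=(w_l,\mathbf V_l\cdot\nabla\tilde\phi_1,\dots,\mathbf V_l\cdot\nabla\tilde\phi_p)^T$ and
$$f(x_0,\dots,x_p)=\det[\mathbf a_0(x_0),\dots,\mathbf a_p(x_p)].$$
By multilinearity, $\int fe^{z^TT}=\det[\int\mathbf a_le^{z^T\tilde\phi}]_{l=0}^p$. The first row of this matrix is $z^T$ times the remaining rows, so the determinant vanishes for every $z$. Hence the image of $f$ under $T$ is the zero measure.

Moreover $\int\mathbf a_0=0$, and $\int\mathbf a_l$ is the $(l+1)$th unit vector for $l\ge1$. Differentiating $\int f\prod_l\{1+t\chi(x_l)\}$ at $t=0$ gives $\int f\sum_l\chi(x_l)=\langle w_0,\chi\rangle$. So $f^w=f+(\int w^\perp)(f_+-f_-)$ satisfies (7).

Now sum over tuples of distinct points of $X_1$, of the three lengths above:
$$Z[w]=\sum_{\mathbf x}\frac{f^w(\mathbf x)}{\prod_jb(x_j)}\,g_{-T(\mathbf x)}(X_2).$$
The size bound in P2 holds with $\bar w=|w_0|+|\mathbf V_0|$. By the factorial moment formula for Poisson processes,
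$$E_{uv}Z[w]=\int f^w\,F(T)\exp\Big\{\sum_j\epsilon(x_j)\Big\},\qquad F(t)=e^{\tilde u^Tt}E_{uv}g_{-t}.$$
Lemma 1 and (2) give $F=1+O\{K(\delta+\|\epsilon\|)\}$. Expand the exponential to first order. The constant term vanishes by (7), and the linear term is $\langle w,\epsilon\rangle+O(K\|w\|_\infty\xi)$. The remainder is $O(K\|w\|_\infty\|\epsilon\|^2)$. ∎

### 2.4 The dense scheme

**Lemma 3.** *If $C_1$ is large enough, P1 and P2 hold in the dense scheme.*

*Proof.* We treat any $\Lambda$ with $\|\log\Lambda\|_\infty\le CR$, which covers both properties. Let $K_0=e^{C'R}$, with $C'$ large and independent of $C_1$.

The map $\tau(u)=\int\tilde\phi\exp(\tilde\mu+u^T\tilde\phi)$ is a gradient with positive definite derivative. So it has an analytic inverse on its open range. Orthonormality gives $|\tau'(\tilde u)^{-1}|\le K_0$, and $|\tau''|\le K_0$ on the complex unit ball around $\tilde u$. The contraction proof of the inverse function theorem extends $\tau^{-1}$ to a holomorphic, $2K_0$-Lipschitz map on the complex ball of radius $\ell=1/(4K_0^3)$ around $\tau(\tilde u)$. On that ball $F=h\circ\tau^{-1}$ is bounded by $K_0$.

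Let $t^*=\int\tilde\phi\Lambda$, so that $|t^*-\tau(\tilde u)|\le K_0\|\epsilon\|$. Suppose first that $K_0\|\epsilon\|\le\ell/4$. Split a part at random into $k+1$ subparts, with $k=\lceil L\rceil$. Let $t_0,\dots,t_k$ be their values of $T$ multiplied by $15(k+1)/\rho$. These are i.i.d. with mean $t^*$.

Since $e^R\ge L^2$ for large $L$, Bernstein's inequality lets us choose $C_1$ so that
$$E_{uv}|t_j-t^*|^2\le1,\qquad P_{uv}(|t_j-t^*|>\ell/40)\le\delta^3 .$$
Consider
$$\sum_{j=0}^k\frac1{j!}F^{(j)}(t_0)[t_1-t_0,\dots,t_j-t_0].$$
Clip this quantity to $[-2K_0,2K_0]$, set it to zero if $t_0$ is outside the range of $\tau$, and average it over the random split. This defines $g_h$.

The event that all $|t_j-t^*|\le\ell/40$ has probability at least $1-\delta$. On it, Cauchy's estimate and polarization bound the $j$th term by $K_0(2e/\ell)^j(\ell/20)^j\le K_0e^{-j}$, so no clipping occurs. Given this event, the $t_j$ are still i.i.d., with mean $t^{**}=t^*+O(\delta)$. Given $t_0$ as well, the mean of the sum is the Taylor polynomial of $F$ at $t_0$, evaluated at $t^{**}$. Its error is $O(K_0e^{-k})$. Hence
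$$E_{uv}g_h=h(u^*)+O(K\delta),\qquad u^*=\tau^{-1}(t^*),\qquad |u^*-\tilde u|\le\min(1,K\|\epsilon\|).$$
Taking $\epsilon=0$ proves P1.

For P2 let $Z[w]=\sum_{x\in X_1}w^\perp(x)g_{-\tilde\phi(x)}(X_2)/b(x)-\int w^\perp$ and $\bar w=|w^\perp|$. Then
$$E_{uv}Z[w]=\int w^\perp\big[\exp\{\epsilon+(\tilde u-u^*)^T\tilde\phi\}-1\big]+O(K\|w\|_\infty\delta).$$
Expanding the exponential proves P2, since $w^\perp$ is orthogonal to $\tilde\phi$. If instead $K_0\|\epsilon\|>\ell/4$, then $\xi\ge1/K$ and P2 follows from the size bound. ∎

### 2.5 Estimating equations

**Lemma 4.** *In either scheme, for each $h$ in P1 there is a statistic $g_h^*$ of four parts with $|g_h^*|\le K(1+m)^C$ and $E_{uv}g_h^*=h(\tilde u)+O(K\xi)$ on $\mathcal A_R$.*

*Proof.* Put $\hat w(x)=b(x)g_{\tilde\phi(x)}(X_2)D_xg_h(X_1)$ and $g_h^*=g_h(X_1)-Z[\hat w]$, with $Z$ computed from $X_3,X_4$. We have $\|\hat w\|_\infty\le K$. By P1 and (2), uniformly in $x$,
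$$E_{uv}\hat w(x)=\lambda_{\tilde u}(x)E_{\lambda_{\tilde u}}D_xg_h+O\{K(\delta+\|\epsilon\|)\}.$$
By P2, $E_{uv}Z[\hat w]$ cancels the linear term in (2) up to $O(K\xi)$. ∎

Define
$$A[w]=\langle w,\tilde\mu\rangle+\langle w,\tilde\phi\rangle^Tg^*_{\rm id}+Z[w],\qquad B[w]=\sum_{x\in X_5}\frac{w(x)\,y_x\,g^*_{-\tilde\phi(x)}}{b(x)}.$$
On $\mathcal A_R$, Lemma 4 and P2 give
$$E_{uv}A[w]=\langle w,\log\Lambda\rangle+O(K\|w\|_\infty\xi),\qquad E_{uv}B[w]=\langle w,Ge^\epsilon\rangle+O(K\|w\|\|G\|_\infty\xi). \tag{8}$$

To correct for the factor $e^\epsilon$, take reference functions $(\tilde\nu,\tilde\psi)$ and put
$$\hat G=\tilde\nu+\sum_l(B[\tilde\psi_l]-\langle\tilde\psi_l,\tilde\nu\rangle)\tilde\psi_l,\qquad B^*[w]=B[w]-Z[w\hat G],$$
where this $Z$ uses $X_6,X_7$. The vector $\hat\omega=(A[\tilde\phi],B^*[\tilde\psi],A[\gamma],B^*[\gamma])$ estimates
$$\omega=(\langle\tilde\phi,\log\Lambda\rangle,\langle\tilde\psi,G\rangle,\langle\gamma,\log\Lambda\rangle,\langle\gamma,G\rangle).$$
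Primes denote copies computed from $X_8,\dots,X_{14}$. The block statistic is
$$Y=\Big(\hat\omega,\ \tfrac12(\hat\omega\hat\omega'^T+\hat\omega'\hat\omega^T),\ \tfrac{15}\rho\sum_{x\in X_{15}}\{y_x-\hat G(x)\}\{y_x-\hat G'(x)\},\ \tfrac{15}\rho\#X_{15}\Big).$$

The estimator uses $L=\log n$ and has three versions.

- **Version S**, for $\mathcal P_0$, uses the sparse scheme.
- **Version D**, for $\mathcal P$, uses the dense scheme with $R=aL^{1/\alpha}$.
- **Version H**, for $\mathcal P_0$, uses the sparse scheme only for subjects that appear to have extreme intensities.

To define version H, let $R_1=a(C_3L^\beta)^{1/\alpha}$, with $C_3\ge1$ fixed in Lemma 7. Take the dense scheme with $R=2R_1+5$. Partition $\mathcal S$ into a fixed number of equal cubes, on each of which $\log\Lambda$ oscillates by at most $(1+\|\log\Lambda\|_\infty)/2$. This is possible by A1, because $|u|\le\|\log\Lambda\|_\infty+M$.

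A block now has rate $2\rho+1$. It is split into a dense block, a sparse block, and a test sample of rate $\rho$. Let $I=1$ if in every cube the test count, divided by $\rho$ times the volume, lies in $[e^{-R_1-1},e^{R_1+1}]$, and $I=0$ otherwise. Put $Y=IY^{\rm dense}+(1-I)Y^{\rm sparse}$.

In each version, two pilot groups of $n_0=\lfloor n/\log n\rfloor$ subjects supply the reference functions, as described in Lemma 6. Version H uses the pilots of version S. Each of the other $n_1=n-2n_0$ subjects is thinned into as many blocks as the rate $r$ allows. Let $Y_i$ be the average of $Y$ over the blocks of subject $i$, and $\bar Y$ the average of the $Y_i$.

For $\mathbf y=(\mathbf y_1,\mathbf y_2,y_3,y_4)$, partition $S=\mathbf y_2-\mathbf y_1\mathbf y_1^T$ according to the four subvectors of $\omega$. For $j=1,2$, let $S_{jj}=U_j\mathbf L_jU_j^T$ be the spectral decomposition, with decreasing eigenvalues. Define $\Theta(\mathbf y)$ by
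$$\Sigma_{uv}=U_1^TS_{12}U_2,\qquad \mathbf C=S_{31}U_1\mathbf L_1^{-1},\qquad \mathbf D=S_{42}U_2\mathbf L_2^{-1},$$
$$\sigma_u^2=\operatorname{diag}\mathbf L_1,\qquad\sigma_v^2=\operatorname{diag}\mathbf L_2,\qquad\sigma_\eta^2=y_3/y_4,$$
with $\mathbf c_0,\mathbf d_0$ the last two subvectors of $\mathbf y_1$. The estimators, set to zero where undefined, are
$$\hat\theta=\Theta(\bar Y),\qquad \hat V_n=\frac n{n_1}\,\Theta'(\bar Y)\,\widehat{\operatorname{cov}}(Y_i)\,\Theta'(\bar Y)^T .$$
We also put $\hat\phi=U_1^T\tilde\phi$ and $\hat\mu=\tilde\mu^\perp+\bar A^T\tilde\phi$, where $\bar A$ consists of the first $p_1$ entries of $\bar Y$. The estimators $\hat\psi$ and $\hat\nu$ are defined analogously.

## 3 Asymptotics

### 3.1 Consistency

We first show that the law of the points determines $\mu$ and the span of $\phi$ with almost no loss of accuracy. Then we construct the pilots.

Let $\epsilon_0=(\mu-\tilde\mu)^\perp$ and $\epsilon_k=\phi_k^\perp$, so that $\epsilon=\epsilon_0+\sum_ku_k\epsilon_k$. Put $\Delta_1=\max_{k\ge0}\|\epsilon_k\|$. Define $\Delta_2$ in the same way from $(\nu,\psi)$ and $(\tilde\nu,\tilde\psi)$, and let $\Delta=\max(\Delta_1,\Delta_2)$.

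In this subsection the class and scheme are those of version S or version D. Their block rate at $L=\log n$ is denoted by $\rho_n$, and it is $n^{o(1)}$.

**Lemma 5.** *Let $P$ and $\tilde P$ be models in the class, with $\tilde P$ supplying the reference functions. Let $H$ be the Hellinger distance between their laws of the point process at rate $\rho_n$. For each $t\in(0,1)$,*
$$\Delta_1\le n^{-1/2}+C_tH^{1-t}.$$

*Proof.* Suppose first that $n^{-1/2}<\Delta_1\le\Delta_0$, where $\Delta_0$ is a small constant. Use the scheme with $\delta=\Delta_1^2$ and $R=aL^{1/\alpha}$. Its block rate is at most $\rho_n$, and thinning does not increase $H$.

Consider $Z[w](1,g_{\rm id})$, with $g_{\rm id}$ computed from a third part. By P1, P2 and (2), its conditional mean on $\mathcal A_R$ is $\langle w,\epsilon\rangle(1,\tilde u)+O(K\|w\|_\infty\xi)$. Under $\tilde P$ we have $\epsilon=0$.

By (3), its second moment is at most $K\|w\|^2$ under both models. By Cauchy–Schwarz, its two means differ by at most $K\|w\|H$. By (1), the complement of $\mathcal A_R$ contributes at most $K\|w\|\delta$. Therefore
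$$|E_P\{\langle w,\epsilon\rangle(1,\tilde u)\}|\le K(\|w\|H+\|w\|_\infty\Delta_1^2). \tag{9}$$

Now $\tilde u=E\tilde u+O_1u$, where $E\tilde u$ is bounded and $O_1=\int\tilde\phi\phi^T$ satisfies $O_1^TO_1=\mathbf I+O(\Delta_1^2)$. The expectation in (9) consists of $\langle w,\epsilon_0\rangle$ and
$$\langle w,\epsilon_0\rangle E\tilde u+O_1\operatorname{diag}(\sigma_u^2)(\langle w,\epsilon_k\rangle)_{k=1}^p .$$
By A3, every $|\langle w,\epsilon_k\rangle|$ obeys the bound in (9).

Take $w$ to be the $\epsilon_k$ of largest norm. Its Lipschitz constant is bounded, so $\|w\|_\infty\le C\Delta_1^{2/(2+d)}$. We obtain
$$\Delta_1\le KH+K\Delta_1^{1+2/(2+d)}.$$
Since $K=\Delta_1^{-o(1)}$ as $\Delta_1\to0$, the last term can be absorbed when $\Delta_0$ is small. The claim follows in this case.

It remains to show that $H$ is bounded below when $\Delta_1\ge\Delta_0$. Otherwise, take a sequence of such pairs with $H\to0$. By A1 and A2, along a subsequence the functions converge uniformly and the laws of $u$ converge weakly, together with their moments.

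After thinning to rate one, $E\prod_x\{1-f(x)\}=E\exp(-\int f\Lambda)$ for continuous $0\le f\le1$. The two limit models share these Laplace functionals, and hence the law of $\Lambda$. They therefore share the mean and covariance of $\log\Lambda$. By A3 this forces $\Delta_1=0$ in the limit, a contradiction. ∎

**Lemma 6.** *For each $\varsigma\in(0,s/(2s+d))$ there are pilot estimators, taking values allowed by the class, such that $P(\Delta\le n^{-\varsigma})\to1$ uniformly over the class.*

*Proof.* We use the following result of Le Cam (1973) and Birgé (1983). Suppose a family of laws has a Hellinger $\varepsilon$-net of at most $\exp(n_0\varepsilon^2)$ elements, with $n_0\varepsilon^2\ge1$. Then some estimator with values in the net, based on $n_0$ observations, satisfies $EH^2\le C\varepsilon^2$ throughout the family.

Take $\varepsilon=n^{-\varsigma'}$ with $\varsigma<\varsigma'<s/(2s+d)$. For Poisson laws, $H^2\le\int(\sqrt\lambda-\sqrt{\lambda'})^2$. By convexity and A2, for a fixed law of $u$, $H$ is at most $C\sqrt{\rho_n}$ times the uniform distance between the functions $(\mu,\phi)$. By the Kolmogorov–Tikhomirov bound for Hölder balls, these functions contribute $n^{o(1)}\varepsilon^{-d/s}$ to the logarithm of the size of the net.

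Now fix the functions. Restricting to $|u|\le a(\log n)^{1/\alpha}+M$ loses mass at most $n^{-2}$. In this region, the Poisson density has $j$th derivatives in $u$ of $L^1$ norm at most $C_j(1+\rho_n\int\Lambda)^j=n^{o(1)}$.

Cover the region by cubes of side $\varepsilon^{d/(ps)}$, and take a Taylor expansion of large fixed order in each. Every mixture is then within $C\varepsilon^2$ in $L^1$ of one linear space of dimension $n^{o(1)}\varepsilon^{-d/s}$. Since $H^2$ is at most the $L^1$ distance, a volume bound shows that the whole family has Hellinger entropy at most $n^{o(1)}\varepsilon^{-d/s}\le n_0\varepsilon^2$ at radius $C\varepsilon$.

Choose the net within the class and apply the cited result to the first pilot group. Lemma 5 gives $\Delta_1=O_P(n^{-\varsigma''})$ for some $\varsigma''\in(\varsigma,\varsigma')$.

For the responses, let $e_1,e_2,\dots$ be orthonormal polynomials on $\mathcal S$, ordered by degree. By Jackson's theorem, the first $N$ approximate a Hölder ball with $L^2$ error $CN^{-s/d}$. So there is a constant $j_0$ such that the matrix $(\langle\psi_l,e_j\rangle)_{l\le p_2,j\le j_0}$ has all its $p_2$ singular values at least $1/2$. If $\Gamma$ is the covariance operator of $G$, A3 shows that each $\psi_l$ is a combination of $\Gamma e_1,\dots,\Gamma e_{j_0}$ with bounded coefficients.

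Let $F_0=\nu$ and $F_j=E(\langle G,e_j\rangle G)=\Gamma e_j+\langle\nu,e_j\rangle\nu$ for $1\le j\le j_0$. Put $N=\lceil n^{d/(2s+d)}\rceil$. Define $\hat F_j$ by estimating the coefficient of $e_i$, for $i\le N$, by the average of $B[e_i]B'[e_j]$ over the second pilot group. For $j=0$ omit the second factor.

Applying (8) and (1) to unit vectors $w$ in the span of $e_1,\dots,e_N$ bounds the $L^2$ bias in this span by $K(\Delta_1+\delta)$. By (3), the total variance is at most $KN/n_0$. Hence
$$\max_j\|\hat F_j-F_j\|=O_P(n^{-\varsigma''+o(1)}).$$
Choose admissible $(\tilde\nu,\tilde\psi,\tilde\sigma_v^2)$ whose functions $\tilde F_j$ minimize $\max_j\|\tilde F_j-\hat F_j\|$ to within $1/n$. Then $\tilde\nu-\nu$ and the $(\tilde\Gamma-\Gamma)e_j$ have the same order. Since $\tilde\Gamma e_j$ lies in the span of $\tilde\psi$, $\Delta_2$ also has that order. ∎

### 3.2 Asymptotic normality

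Fix $\varsigma\in(1/4,s/(2s+d))$, which is possible because $s>d/2$. In the proofs we condition on the pilot groups and work on the event $\Delta\le n^{-\varsigma}$.

By polar decomposition, $O_1=\int\tilde\phi\phi^T$ and $O_2=\int\tilde\psi\psi^T$ are within $C\Delta^2$ of orthogonal matrices $\bar O_1$ and $\bar O_2$. Define
$$\omega^\circ=E\omega+(\bar O_1u,\bar O_2v,\mathbf Cu,\mathbf Dv),\qquad Y^\circ=\Big(\omega^\circ,\ \omega^\circ\omega^{\circ T},\ \sigma_\eta^2\!\int\!\Lambda,\ \int\!\Lambda\Big).$$
Then $|\omega-\omega^\circ|\le C\Delta^2(|u|+|v|)$. Substitution shows that $\Theta(EY^\circ)=\theta$. It also shows that $\Theta$, applied to a sample average of $Y^\circ$, is the complete-data estimator of Section 2.1. Hence
$$\iota=J(Y^\circ-EY^\circ),\qquad J=\Theta'(EY^\circ). \tag{10}$$
By A3 and $E\int\Lambda\ge e^{-M}$, the first two derivatives of $\Theta$ are uniformly bounded near $EY^\circ$.

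**Lemma 7.** *In each version, for some $c\in(0,1]$,*
$$E|Y|^{2+c}\le n^{o(1)},\qquad EY-EY^\circ=o(n^{-1/2}),\qquad E|E_{uv}Y-Y^\circ|^2\to0 .$$
*Moreover, $E|Y|^2$ and the block rate are at most $\exp(CL^\beta)$, $\exp(CL^{1/\alpha})$ and $\exp(CL^{\beta/\alpha})$ in versions S, D and H, respectively.*

*Proof.* Consider versions S and D. The size bounds give $|Y|\le K\mathcal M^2$. So (3) gives $E|Y|^{2+c}\le K$ when $2(2+c)<\kappa$.

On $\mathcal A_R$ we have $\|\epsilon\|\le K\Delta$. By (8), $\bar G=E_{uv}\hat G$ satisfies
$$\|\bar G\|_\infty\le K(1+|v|),\qquad\|\bar G-G\|\le K(1+|v|)(\Delta+\delta).$$
By independence and linearity, $E_{uv}Z[w\hat G]=E_{uv}Z[w\bar G]$. For bounded $w$, P2 and (8) therefore give
$$E_{uv}B^*[w]=\langle w,G\rangle+\langle w(G-\bar G),\epsilon\rangle+O\{K(1+|v|)\xi\}.$$
The primed statistics are conditionally independent copies. The third entry of $Y$ has conditional mean $\int\Lambda\{\sigma_\eta^2+(G-\bar G)^2\}$. Altogether, on $\mathcal A_R$,
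$$|E_{uv}Y-Y^\circ|\le n^{o(1)}(\Delta^2+n^{-1})(1+|v|)^2. \tag{11}$$

The complement of $\mathcal A_R$ has probability at most $n^{-2}$. It contributes $n^{-1+o(1)}$ to the bias by Cauchy–Schwarz, and $o(1)$ to the second moment by Hölder's inequality. Since $2\varsigma>1/2$, the claims follow for versions S and D.

In version H, on $\mathcal A_{R_1}$ every cube average of $\Lambda$ lies in $[e^{-R_1},e^{R_1}]$. Outside $\mathcal A_{2R_1+5}$, some cube average lies outside $[e^{-R_1-2},e^{R_1+2}]$. Chernoff's bound for Poisson counts gives error probabilities at most $C\exp(-c\rho e^{-R_1})\le1/n$. Thus $P_{uv}(I=0)\le1/n$ in the first case and $P_{uv}(I=1)\le1/n$ in the second.

Inequality (11) holds for $Y^{\rm dense}$ on $\mathcal A_{2R_1+5}$, and for $Y^{\rm sparse}$ on $\mathcal A_{aL^{1/\alpha}}$. On the latter set, $E_{uv}|Y^{\rm dense}|\le n^{o(1)}(1+|v|)^2$. Since $I$ is conditionally independent of both statistics, (11) holds for $Y$ on $\mathcal A_{aL^{1/\alpha}}$. The first three claims follow as before.

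Finally, (1) gives $P(I=0)\le\exp(-2C_3L^\beta)+1/n$. By Hölder's inequality,
$$E\{(1-I)|Y^{\rm sparse}|^2\}\le\exp(CL^\beta)\,P(I=0)^{c/(2+c)},$$
where $C$ does not depend on $C_3$. This is at most one for large $C_3$ and $n$. Also $E|Y^{\rm dense}|^2\le e^{CR_1}$, which proves the last claim. ∎

Let $d_{BL}$ be the distance between laws defined by test functions that are bounded by one and 1-Lipschitz.

**Theorem 8.** *There is a constant $C_0$ such that the following statements hold uniformly over the classes indicated.*

*(a) Under A1–A4, for any sequence $r_n\ge1$, version S satisfies*
$$d_{BL}\big(\mathcal L\{\sqrt n(\hat\theta-\theta)\mid\text{pilots}\},\,N(0,V_n)\big)\xrightarrow{P}0,\qquad \hat V_n-V_n\xrightarrow{P}0,$$
*for matrices $V_n$, depending on the pilots, with*
$$V_*-o(1)\mathbf I\ \preceq\ V_n\ \preceq\ \exp\{C_0(\log n)^\beta\}\,\mathbf I .$$

*(b) Under A1–A4 with $\log r_n\ge C_0(\log n)^{\beta/\alpha}$, version H satisfies*
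$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\iota(u_i,v_i)+o_P(1),\qquad\hat V_n-V_*\xrightarrow{P}0 .$$

*(c) Under A1–A3 with $\log r_n\ge C_0(\log n)^{1/\alpha}$, version D satisfies the conclusions of (b).*

*In all three cases $\hat\mu,\hat\nu,\hat\phi,\hat\psi$ have $L^2$ error $O_P(n^{-\varsigma})$. For a fixed model and a fixed matrix $\mathbf A$ with $\mathbf AV_*\mathbf A^T$ positive definite,*
$$\sqrt n\,(\mathbf A\hat V_n\mathbf A^T)^{-1/2}\mathbf A(\hat\theta-\theta)\xrightarrow{D}N(0,\mathbf I).$$

*Proof.* Let $V_n=(n/n_1)J\operatorname{cov}(Y_i)J^T$ on the event $\Delta\le n^{-\varsigma}$, and $V_n=V_*$ otherwise. Averaging over blocks preserves conditional means and does not increase moments. So Lemma 7 gives $\bar Y-EY^\circ=O_P(n^{-1/2+o(1)})$. A second-order expansion of $\Theta$ and the bias bound yield
$$\sqrt n(\hat\theta-\theta)=\frac{\sqrt n}{n_1}\sum_iJ(Y_i-EY_i)+o_P(1). \tag{12}$$

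Replace the summands one at a time by Gaussian vectors with the same covariance. For a test function with bounded second and third derivatives, the total change in its expectation is $O(n^{-c/2}E|Y|^{2+c})=o(1)$. A 1-Lipschitz function is within $Ct$ of its Gaussian smoothing at scale $t$, and the derivatives of that smoothing have bounds depending only on $t$. Letting $n\to\infty$ and then $t\to0$ proves the normal approximation.

The inequality of von Bahr and Esseen (1965) states that $E|\sum W_i|^t\le2\sum E|W_i|^t$ for independent centered variables and $1\le t\le2$. With $t=1+c/2$, it shows that the sample covariance of the $Y_i$ has error $O_P(n^{-c'})$ for some $c'>0$. Also $\Theta'(\bar Y)-J=O_P(n^{-1/2+o(1)})$, while $|\operatorname{cov}(Y_i)|\le n^{o(1)}$. Hence $\hat V_n-V_n\to0$ in probability.

If each subject has $N$ blocks, then
$$\operatorname{cov}(Y_i)=\operatorname{cov}(E_{uv}Y)+N^{-1}E\operatorname{cov}_{uv}(Y).$$
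By Lemma 7 and (10), $J\operatorname{cov}(E_{uv}Y)J^T=V_*+o(1)$. Together with the bound on $E|Y|^2$, this proves (a).

In (b) and (c), Lemma 7 gives $E|Y|^2/N\to0$ when $C_0$ is large. Then $E|J(Y_i-EY_i)-\iota(u_i,v_i)|^2\to0$ and $V_n-V_*\to0$. The expansion follows from (12), because the $2n_0=o(n)$ pilot subjects contribute $o_P(1)$ to its sum.

For the functions, $\|\bar O_1^T\tilde\phi-\phi\|\le C\Delta$, and both $U_1-\bar O_1$ and $\bar A-\langle\tilde\phi,\mu\rangle$ are $O_P(n^{-1/2+o(1)})$. This gives the rates for $\hat\phi$ and $\hat\mu$. The response functions are treated identically.

Finally, $(\mathbf AV_n\mathbf A^T)^{-1/2}$ is eventually bounded, so it may be applied to the normal approximation. The inequality $\|S^{1/2}-S'^{1/2}\|_{\rm op}\le\|S-S'\|_{\rm op}^{1/2}$ then allows $V_n$ to be replaced by $\hat V_n$. ∎

### 3.3 Lower bounds

**Theorem 9.** *Let $P_0\in\mathcal P$ have independent $u$ and $v$. Suppose that $v$ is Gaussian, that $u$ has a density $\varphi(u)\ge\exp\{-C(1+|u|^\alpha)\}$, and that the span of $\phi$ contains a strictly positive function. There is $c_0>0$, depending on $P_0$, with the following property. Suppose either that*

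*(a) $\log r_n\le c_0(\log n)^{\beta/\alpha}$ and $t_n=n^{-1/2}\exp\{c_0(\log n)^\beta\}$, or that*

*(b) the span of $\phi$ contains the constants, $\log r_n\le c_0(\log n)^{1/\alpha}$ and $t_n=n^{-1/4}$.*

*Then there are models $P_n$, differing from $P_0$ only in the dependence between $u$ and $v$, such that every estimator satisfies*
$$\liminf_{n\to\infty}\ \max_{P\in\{P_0,P_n\}}P(|\hat\Sigma_{uv}-\Sigma_{uv}|\ge t_n)\ge1/2 .$$
*This remains true if the error is minimized over the signs of the components.*

*Proof.* Constants may now depend on $P_0$. Choose a vector $\mathbf e$ with $\mathbf e^T\phi\ge1$, and with $\mathbf e^T\phi\equiv1$ in case (b). Let $f$ be the uniform density on the unit ball centered at $-(\log r)\mathbf e$. Put $\hat f(t)=\int e^{u^Tt}f(u)\,du$ and $N(u)=r\int\exp(\mu+u^T\phi)$.

For a finite sum $q(y)=\sum_jq_je^{-a_jy}$ with $0\le a_j\le A$ and $q(0)=0$, define
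$$\zeta_0(u)=\frac{e^{N(u)}}{\varphi(u)}\sum_jq_jf(u+a_j\mathbf e).$$
On the support of $f$ and of these translates, $N(u)\le C$. Hence
$$\|\zeta_0\|_\infty\le\exp\{C(1+\log r+A)^\alpha\}\sum_j|q_j|. \tag{13}$$

Let $X$ be a subject's full point set and $T=\sum_{x\in X}\phi(x)$. Bayes' formula under $P_0$ gives
$$E(\zeta_0\mid X)=\frac{\hat f(T)\,q(\mathbf e^TT)}{\int e^{u^TT-N(u)}\varphi(u)\,du}.$$
For $E(u\zeta_0\mid X)$, the numerator is replaced by its gradient in $T$. The denominator is at least $\hat f(T)\exp\{-C(1+\log r)^\alpha\}$, and $|\nabla\hat f|\le C(1+\log r)\hat f$.

Let $\Xi=\exp\{C(1+\log r)^\alpha\}$ with $C$ large. Let $\varepsilon$ bound $|q|+|q'|$ at all values that $\mathbf e^TT$ takes for nonempty $X$. The empty set contributes $0$ to $E\zeta_0$ and $q'(0)\mathbf e$ to $E(u\zeta_0)$. So $\zeta=\zeta_0-E\zeta_0$ satisfies
$$|E(\zeta\mid X)|\le\Xi\varepsilon,\qquad |E(u\zeta)|\ge|q'(0)||\mathbf e|-\Xi\varepsilon .$$

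When $\|\zeta\|_\infty<1$, define $P_n$ by multiplying the density of $(u,v)$ by $1+\zeta(u)\operatorname{sign}(v_1)$. Both marginal laws are unchanged, and the first column of $\Sigma_{uv}$ becomes $E(u\zeta)E|v_1|$.

Under $P_0$, given $X$, the vector $u$ is independent of $v$ and the responses $y$. The likelihood ratio of one subject's data is therefore
$$1+E(\zeta\mid X)\,E(\operatorname{sign}v_1\mid X,y).$$
Its $\chi^2$ divergence is at most $(\Xi\varepsilon)^2$. If $\Xi\varepsilon=o(n^{-1/2})$, the total variation distance between the two samples tends to zero. Since $\Sigma_{uv}=0$ under $P_0$, signs do not affect the separation. It thus suffices to find $q$ with
$$\|\zeta_0\|_\infty\to0,\qquad\Xi\varepsilon=o(n^{-1/2}),\qquad|q'(0)|/t_n\to\infty. \tag{14}$$

For (a), let $k=\lfloor c_1\log n\rfloor$, $h=(\log n)^{1/\alpha-1}$ and $b_n=n^{-1/2}k^{-3}/\Xi$. With $\mathsf T_k$ the Chebyshev polynomial, put
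$$q(y)=b_n(1-e^{-hy})\,\mathsf T_k(2e^{-h(y-1)}-1).$$
For $y\ge1$ the argument of $\mathsf T_k$ lies in $[-1,1]$, so $\varepsilon\le4k^2b_n$. This gives the second condition in (14).

The coefficients of $\mathsf T_k(2z-1)$ alternate in sign, so $\sum|q_j|\le2b_n\mathsf T_k(1+2e^h)\le2b_n13^k$. Also $A=(k+1)h$. By (13), the first condition holds for small $c_1$. Finally,
$$q'(0)=b_nh\,\mathsf T_k(2e^h-1)\ge\tfrac12b_nh\,e^{k\sqrt h}.$$
Here $k\sqrt h\sim c_1(\log n)^\beta$, while $\Xi\le C\exp\{Cc_0^\alpha(\log n)^\beta\}$. The third condition holds for small $c_0$.

For (b), $\mathbf e^TT$ is the number of points. Let $A_0=c_0(\log n)^{1/\alpha}$ and $k=\lceil(\log n)/A_0\rceil$, so $k=o(\log n)$. Put
$$q(y)=n^{-1/8}e^{-A_0y}(1-e^{-y/k})\prod_{j=1}^k(e^{-y/k}-e^{-j/k})^2 .$$
Both $q$ and $q'$ vanish at $1,\dots,k$, so $\varepsilon\le(A_0+4)/n$. We also have $A\le A_0+3$, $\sum|q_j|\le2^{2k+1}n^{-1/8}$ and $\Xi\le Cn^{Cc_0^\alpha}$. Since $1-e^{-j/k}\ge j/(2k)$,
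$$q'(0)\ge n^{-1/8}k^{-1}(2e)^{-2k}=n^{-1/8-o(1)}.$$
All three conditions in (14) hold for small $c_0$. ∎

For large $M$, the class $\mathcal P_0$ contains models covered by case (a): take $\phi_1$ proportional to $1+x_1$, and the other components orthogonal to $1$ and $x_1$. The class $\mathcal P$ contains models covered by case (b), with $\phi_1\equiv1$. Theorems 8 and 9 therefore give three minimax statements for $\Sigma_{uv}$:

- Over $\mathcal P_0$ with bounded $r$, the optimal rate in probability is $n^{-1/2}\exp\{(\log n)^\beta\}$, up to a constant factor in the exponent.
- Over $\mathcal P_0$, the threshold for root-$n$ estimation is $\log r\asymp(\log n)^{\beta/\alpha}$.
- Over $\mathcal P$, that threshold is $\log r\asymp(\log n)^{1/\alpha}$.

When $\alpha=2$, $P_0$ can be Gaussian. The lower bounds then apply even if all functions are known and $u$ and $v$ are each exactly normal. The optimal constants in the three statements are not determined here.
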